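# Exact $k$-Nearest Neighbour Search in Linear Space and Time Sub-linear in the Expansion Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Known linear-space methods for exact $k$-nearest neighbour search pay heavily for intrinsic dimensionality $d'$. Dynamic continuous indexing has a query bound that grows like $(n/k)^{1-1/d'}$, and cover trees have one that grows like a large power of the expansion rate $2^{d'}$. We present a dynamic randomized index for Euclidean space with query time $2^{0.54d'}dk$, up to logarithmic factors. For fixed $k$ and failure probability, it takes space linear in $n$ and supports updates in $O(d\log^2 n)$ amortized expected time. Intrinsic dimensionality is measured only at the query and need not be known. We also show that in the list-of-points model with comparable space, the exponent cannot be below $0.5$.

## 1 Introduction

Retrieving the $k$ nearest neighbours of a query among $n$ points in $\mathbb R^d$ is a basic step in many learning algorithms. Its difficulty depends on how quickly the number of points grows with distance from the query. If doubling the distance multiplies this number by at most $c=2^{d'}$, then $c$ is called the expansion rate and $d'$ the intrinsic dimension. For dynamic continuous indexing (DCI), Li & Malik (2016) gave a query bound of
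$$O\big(dk\max(\log(n/k),\,(n/k)^{1-1/d'})\big)$$
with linear space. Once $d'$ reaches $\log_2(n/k)$, this is within a constant factor of exhaustive search. Methods based on the triangle inequality depend only logarithmically on $n$, but polynomially on $c$. Can a linear-space index be polylogarithmic in $n$ and *sub-linear* in $c$?

In this paper, we show that it can. With failure probability $\epsilon$ and $L=\lceil\ln(2k/\epsilon)\rceil$ trees of linear size, we retrieve the exact $k$ nearest neighbours in time
$$O\big(2^{0.54d'}\,dkL\log(2n/k)\log\log(4n/\epsilon)\big).$$
Theorem 8 is the precise statement. For constant $k$ and $\epsilon$, the dependence on $n$ is nearly logarithmic for every fixed $d'$. At $d'=\log_2 n$, the time is $\tilde O(dn^{0.54})$, whereas the DCI bound is $\Theta(dn)$. If the algorithm is run alongside exhaustive search, its query bound never exceeds that of DCI by more than logarithmic factors.

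The improvement has costs. Space is larger than that of DCI by a factor of $O(\log 2k)$, and construction and updates are slower by logarithmic factors. The hidden constants are absolute but very large, so the contribution is theoretical.

## 2 Related Work

The most direct successor of DCI is Prioritized DCI (Li & Malik, 2017). With $m$ projections, it lowers the exponent in the number of distance evaluations to $1-m/d'$, but its time bound retains a term $k(n/k)^{1-1/d'}$. Randomized partition trees (Dasgupta & Sinha, 2015) require leaves of size $2^{O(d'\log d')}$.

Another line of work applies in general metric spaces and includes the structure of Karger & Ruhl (2002), navigating nets (Krauthgamer & Lee, 2004) and cover trees (Beygelzimer et al., 2006). The query bound stated for cover trees is $O(c^{12}\log n)$. Elkin & Kurlin (2023) repaired its analysis and obtained $c^{O(1)}\log k\,(k+\log n)$. These methods restrict the geometry of the whole dataset, and their bounds are super-linear in $c$.

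Locality-sensitive hashing benefits from slow growth around the query (Datar et al., 2004; Har-Peled & Mahabadi, 2017; Ahle et al., 2017). Christiani et al. (2018) adapt to the entire distribution of distances, and ask for a data-dependent counterpart. Hashing can answer queries very quickly, but it does so by storing each point in a number of tables that can be exponential in $d'$.

For $t$-approximate search in near-linear space, Andoni et al. (2017) obtain the query exponents $4t^2/(t^2+1)^2$ without data dependence and $(2t^2-1)/t^4$ with it. McCauley (2024) obtains further gains by function inversion. These bounds are powers of $n$ and concern a single distance ratio. Applying the data-independent exponent to just $t^{d'}$ points at ratio $t=2.16$ already gives more than $2^{0.64d'}$. The data-dependent analysis exploits the geometry of the bulk of the points in a cell, whereas the points that make an exact query hard may be a tiny minority there. To our knowledge, no earlier linear-space bound is both sub-linear in $c$ and polylogarithmic in $n$.

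Our tree borrows several ideas. Enclosing dense spherical caps in smaller balls is due to Andoni & Razenshteyn (2015), and the tree of Andoni et al. (2017) is the closest earlier construction. Partitioning by the largest projection is as in cross-polytope hashing (Terasawa & Tanaka, 2007). We also use multi-probing (Panigrahy, 2006), random radii (Bartal, 1996), partial rebuilding (Overmars, 1983) and a path score in the spirit of sequential decoding (Fano, 1963). The main new ingredient is an analysis that handles all distance ratios simultaneously (Lemma 11 and Theorem 6).

Andoni, Indyk & Razenshteyn (2018) survey the area.

## 3 Algorithm

The dataset $D$ consists of $n\ge2$ distinct points, and $\mathbb B(x,r)$ denotes a closed Euclidean ball. All data points lie in a ball known in advance, whose radius enters none of the bounds. We count real arithmetic operations and uniform or Gaussian samples at unit cost. Updates and queries are chosen independently of the algorithm's randomness.

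We fix a sufficiently small constant $\eta$ with $1/\eta$ an integer, and then a sufficiently large integer constant $m$. Set
$$p=2/\eta,\qquad \zeta=\eta^2/4,\qquad \sigma=\zeta^2/4,\qquad \Lambda=\sqrt{2\ln m}.$$
Each node $v$ of a tree has a ball $\mathbb B(\mu,\rho)$ containing its $n_v$ current points. At that node, we write $\hat x=(x-\mu)/\|x-\mu\|$.

**Algorithm 1: Construction of a node from a set $P$ of $N$ points in $\mathbb B(\mu,\rho)$**

1. If $N\le1$, return a leaf.
2. Let $x_0\in P$ be closest to the coordinatewise median of $P$. Let $s$ be the least radius for which $\mathbb B(x_0,s)$ contains at least $3N/4$ points of $P$.
3. Draw an ordered list of balls, making all choices independently.
   - If $s\le\rho/4$, begin with the *zoom ball*, with centre $x_0$ and radius uniform in $[s,2s]$.
   - Sample $x_1,\dots,x_{m^p}$ uniformly from $P$. Append balls centred at $\mu$ and at each $\mu+\zeta(x_j-\mu)$, with radii uniform in $[(1-2\sigma)\rho,(1-\sigma)\rho]$.
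4. Take independent standard Gaussian vectors $g_1,\dots,g_m$. Route each point $x$ to the first ball containing it. If there is none, route it to the *cone* $i$ that maximizes $\langle g_i,\hat x\rangle$.
5. If a cone receives more than $m^{4\eta-1}N$ points, reject this attempt and return to step 3.
6. Recursively construct a child for each ball and each cone. A ball child uses its own ball, and a cone child keeps $\mathbb B(\mu,\rho)$.

Every ball child has radius at most $(1-\sigma)\rho$. Every point routed to a cone lies in the *shell* $(1-2\sigma)\rho<\|x-\mu\|\le\rho$.

To save space, each depth has a lazily generated list of Gaussian $m$-tuples, and the $i$th attempt at any node of that depth uses the $i$th tuple. Centres are recomputed during descent from pointers to the $x_j$.

An update is routed to a leaf. We then rebuild the subtree of the highest node on its path that has seen more than $N/m$ updates since it was built with $N$ points. The leaf itself always qualifies. The Gaussian lists and the coordinates of deleted points are discarded whenever the root is rebuilt.

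Now fix a query $q$ and a search radius $r>0$. A ball child is *open* if $\mathbb B(q,r)$ meets its ball and is contained in no earlier ball of the list. The cone children are *open* if $\mathbb B(q,r)$ is contained in no ball of the list. At each node define
$$\theta=\frac r\rho,\qquad \omega=\min(\theta,\eta^2),\qquad b=\|q-\mu\|,\qquad z=\max\Big(0,\frac{(1+\eta)^2r^2-(b-\rho)^2}{2b\rho}\Big).$$
The node is *coarse* if $\theta<\eta^2$ and *fine* otherwise. Put $\delta=\sqrt\theta$ at coarse nodes and $\delta=z+\eta$ at fine nodes. The edge to cone $i$ is *exceptional* if
$$\langle g_i,\hat q\rangle<\max_j\langle g_j,\hat q\rangle-\delta\Lambda .$$
All other edges are *regular*. If $b=0$, all edges are regular. A regular edge scores $\omega$ and an exceptional edge scores $-1/\omega$.

**Algorithm 2: Search at radius $r$**

1. Visit the root if its ball meets $\mathbb B(q,r)$.
2. At an internal node, visit each open child whose path from the root has total score at least $-1$.
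3. At a leaf, report its point, if any, provided it lies in $\mathbb B(q,r)$.

Each visit takes $O(d)$ time. As $r$ increases, open children stay open and $\omega$ and $\delta$ do not decrease. Hence the visited nodes and the reported points are both monotone in $r$.

### 3.1 Properties of a Random Split

We use two standard facts about a unit vector $e$. First, $\max_i\langle g_i,e\rangle/\Lambda\to1$ in probability as $m\to\infty$. Second, for large $m$ each projection exceeds $(1-\eta)\Lambda$ with probability at least $m^{\eta-1}$, so
$$\Pr\big(\max_i\langle g_i,e\rangle<(1-\eta)\Lambda\big)\le \exp(-m^\eta).\tag{1}$$

**Lemma 1.** *Each attempt in Algorithm 1 is accepted with probability at least $1/2$.*

*Proof.* Call $x,y\in P$ *related* if $\langle x-\mu,y-\mu\rangle\ge\zeta\rho^2$. In that case
$$\|x-\mu-\zeta(y-\mu)\|^2\le(1-\zeta^2)\rho^2\le(1-2\sigma)^2\rho^2 .$$
So a point related to a sampled point is routed to a ball.

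Let $f_i$ be the fraction of $P$ routed to cone $i$. Then $\mathbb Ef_i^p$ is the probability that independent uniform points $y_1,\dots,y_p\in P$ are all routed there. Since $f(1-f)^{m^p}\le m^{-p}$ for $f\in[0,1]$, the probability that they all avoid the balls and some pair is related is at most $p^2m^{-p}$.

If they avoid the balls and no pair is related, their unit vectors have pairwise inner products at most $2\zeta$. Thus $\|\sum_j\hat y_j\|^2\le p(1+\eta)$. Outside the events in (1), routing all of them to cone $i$ requires $\langle g_i,\sum_j\hat y_j\rangle\ge p(1-\eta)\Lambda$. This has probability at most $m^{-p(1-\eta)^2/(1+\eta)}\le m^{6-p}$.

Therefore $\mathbb Ef_i^p\le2m^{6-p}$, and Markov's inequality gives $\Pr(f_i>m^{4\eta-1})\le2m^{-2}$. A union bound over $i$ completes the proof. ∎

The time at which a node was last built, its points at that time and its current points are all determined by the randomness at smaller depths. We always condition on that randomness when analysing a node. Its split is then distributed as one attempt conditioned on acceptance. By Lemma 1, *acceptance at most doubles the expectation of any non-negative quantity*.

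**Lemma 2.** *At all times, a cone child of $v$ has at most $m^{5\eta-1}n_v$ points. There is a constant $K$ such that every node $K$ levels below $v$ has at most $\frac45n_v$ points. The subtree of $v$ has $O(n_v+1)$ nodes.*

*Proof.* At most $N/m$ updates have reached $v$ since it was built. Together with step 5, this gives the first claim.

Suppose $\mathbb B(o,t)$ contains at least $3N/4$ points of $P$, and let $o'$ be the coordinatewise median. In each coordinate, at least $N/4$ of these points are at least as far from $o$ as $o'$ is. Summing squares gives $\|o'-o\|\le2t$. Hence $\|x_0-o'\|\le3t$ and $s\le6t$.

Choose $K$ with $4(1-\sigma)^{K-1}<1/6$, and consider a path of $K$ edges from $v$. If it contains a cone edge, the first claim applies. If the zoom ball exists and the first edge does not enter it, at most $N/4$ points of $P$ remain. In the remaining case the radius is at most $4s$ after one edge and less than $s/6$ after $K$ edges, so fewer than $3N/4$ points of $P$ remain. Allowing for $N/m$ updates gives the second claim.

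The non-empty point sets in the subtree form a laminar family, and each occurs at most $K$ times. Empty nodes are leaves and degrees are bounded, which gives the last claim. ∎

Define the *weight* of an edge or a path to be $m^{\text{score}}$. The path to any visited node has weight at least $1/m$, so we can count visits by summing weights. For a point $y$, let
$$u_y=\max\Big(1,\frac{\|y-q\|^2}{(1+2\eta)^2r^2}\Big).$$
The rate at which distant points are discarded will be described by
$$\phi(u,z)=\max_{\lambda_1,\lambda_2\in[0,1]}\big[2\lambda_1\lambda_2uz-2\lambda_2z-(1-\lambda_1-\lambda_2)^2\big].$$
This function is convex and non-decreasing in $u$. It satisfies $0\le\phi(u,z)\le2uz$ and $\phi(1,z)=0$.

**Lemma 3.** *The following hold at an internal node with $b>0$.*

*(a) A fixed point $x\in\mathbb B(q,r)$ of the node takes an exceptional edge with probability at most $e^{-2/\omega}$.*

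*(b) If the node is coarse, its cone edges have expected total weight at most $m^{6\sqrt\theta}$.*

*(c) Suppose the node is fine and $z<1$. Let $\bar z=\eta\lfloor z/\eta\rfloor$. Its cone edges have expected total weight at most $m^{\bar z(2-\bar z)+5\eta}$.*

*(d) In the setting of (c), the cone edge taken by a fixed point $y$ has expected weight at most $m^{-\phi(u_y,\bar z)+9\eta}$, counting zero if $y$ takes a ball edge.*

*Proof.* At a fine node, projecting a shell point $y$ radially onto the bounding sphere moves it by at most $2\sigma\rho\le\eta r$. The projection $y'$ satisfies
$$\|y'-q\|^2=(b-\rho)^2+2b\rho(1-\langle\hat y,\hat q\rangle).$$
If $\|y-q\|\le r$, then $\|y'-q\|\le(1+\eta)r$. If $u_y>1$, then $\|y'-q\|\ge\sqrt{u_y}(1+\eta)r$. Consequently,
$$1-\langle\hat y,\hat q\rangle\le z\ \text{ if }\|y-q\|\le r,\qquad u_yz\le1-\langle\hat y,\hat q\rangle\le2\ \text{ if }u_y>1.\tag{2}$$
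All Gaussian calculations below refer to a single attempt, before conditioning on acceptance.

(a) We may assume $x$ is in the shell. Let $i$ maximize $\langle g_i,\hat x\rangle$. At a coarse node, $\|\hat x-\hat q\|\le4\theta$. If edge $i$ is exceptional, then $|\langle g_j,\hat q-\hat x\rangle|>\delta\Lambda/2$ for some $j$. This has probability at most $2m^{1-1/(64\theta)}\le\frac12e^{-2/\theta}$.

At a fine node, put $\beta=\langle\hat x,\hat q\rangle\ge1-z$. Then
$$\langle g_i,\hat q\rangle=\beta\max_j\langle g_j,\hat x\rangle+\sqrt{1-\beta^2}\,Z$$
with $Z$ standard normal. So $(\max_j\langle g_j,\hat q\rangle-\langle g_i,\hat q\rangle)/\Lambda$ converges in probability to $1-\beta$, uniformly in $\beta$. For large $m$, it exceeds $z+\eta$ with probability at most $\frac12e^{-2/\eta^2}$.

(b), (c) Let $R\ge1$ be the number of regular cone edges, and let $Z_j=\langle g_j,\hat q\rangle$. For $0<\delta\le1$, a Gaussian change of measure and Hölder's inequality give
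$$\mathbb ER=m\,\mathbb E\big[\mathbf 1_{Z_1=\max_jZ_j}\,e^{\delta\Lambda Z_1-\delta^2\Lambda^2/2}\big]\le m\cdot m^{-(1-\delta)}\cdot m^{\delta-\delta^2}=m^{\delta(2-\delta)}.$$
For $\delta>1$ we use $R\le m$. Exceptional edges have total weight at most $m^{1-1/\omega}\le\omega$.

At a coarse node, we apply the doubling bound to $R-1$. After acceptance, $\mathbb ER\le2m^{2\sqrt\theta}-1\le m^{4\sqrt\theta}$. The expected total weight is at most $m^{\theta+4\sqrt\theta}+\theta\le m^{6\sqrt\theta}$.

At a fine node, $\delta\le\bar z+2\eta$. The expected total weight is at most $2m^{\eta^2+\bar z(2-\bar z)+4\eta}+1$, which gives (c).

(d) The claim is immediate unless $y$ is in the shell and $u_y>1$. Outside the events (1) for $\hat y$ and $\hat q$, a regular cone edge for $y$ requires some $i$ with
$$\langle g_i,\hat y\rangle\ge(1-\eta)\Lambda,\qquad\langle g_i,\hat q\rangle\ge(1-\bar z-3\eta)\Lambda .$$
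By (2), $\|\lambda_1\hat y+\lambda_2\hat q\|^2\le(\lambda_1+\lambda_2)^2-2\lambda_1\lambda_2u_y\bar z$. Apply Markov's inequality to $\exp(\Lambda\langle g_i,\lambda_1\hat y+\lambda_2\hat q\rangle)$, sum over $i$, and optimize $\lambda_1,\lambda_2\in[0,1]$. The resulting probability is at most $m^{-\phi(u_y,\bar z)+8\eta}$. The expected weight after acceptance is therefore at most
$$2m^{\eta^2}\big(m^{-\phi(u_y,\bar z)+8\eta}+2\exp(-m^\eta)\big)+m^{-1/\eta^2}.$$
Since (2) implies $\phi(u_y,\bar z)\le4$, the claim follows for large $m$. ∎

### 3.2 Data Density

Let $N_q(r)=|D\cap\mathbb B(q,r)|$, and let $r_k$ be the distance from $q$ to its $k$th nearest neighbour.

**Definition 4.** For $\kappa,d'\ge1$, the query $q$ has *growth $(\kappa,d')$ from radius $r$* if $N_q(tr)\le\kappa t^{d'}$ for all $t\ge1$. The *intrinsic dimension at $q$* is at most $d'$ if $q$ has growth $(2k,d')$ from radius $r_k$.

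This is weaker than the assumption of Li & Malik (2016). Their relative sparsity $(k,\gamma)$ requires $N_q(\gamma r)\le2N_q(r)$ whenever $N_q(r)\ge k$, and they set $d'=1/\log_2\gamma$. When the set of $k$ nearest neighbours is unique, it gives $N_q(tr_k)\le k2^{\lceil\log_\gamma t\rceil}\le2kt^{d'}$. We assume nothing at any point other than $q$.

### 3.3 Fixed-Radius Version

We first analyse Algorithm 2 on a single tree. The remaining proofs are in the supplementary material.

**Lemma 5.** *Each data point in $\mathbb B(q,r)$ is reported with probability at least $1-1/e$.*

**Theorem 6.** *If $q$ has growth $(\kappa,d')$ from radius $r$, the expected number of visited nodes is $O\big(e^{0.3742d'}\kappa\log(2+n/\kappa)\big)$.*

The idea is to cut each path at an intermediate node. Above the cut, Lemma 3(d) limits how many data points survive. Below it, every cone edge divides the number of points by about $m$, but multiplies the number of search paths by only about $m^{z(2-z)}$. We show that whenever the total branching is large, some cut gives a good bound.

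**Theorem 7.** *A tree takes $O(dn\log n)$ expected time to construct and $O(d\log^2n)$ amortized expected time per insertion or deletion. It uses $O(n+d\log^2n)$ expected space in addition to the coordinates of at most $(1+2/m)n$ points.*

### 3.4 Adaptive-Radius Version

To find $r_k$ at query time, we keep $L$ independent trees and one simple index as in DCI. The latter is a balanced search tree ordered by $\langle g,x\rangle$, where $g$ is an independent standard Gaussian vector.

Given $q$, read from this index the $k$th smallest value $\tilde r$ of $|\langle g,x-q\rangle|$. If $\tilde r=0$, then almost surely $k=1$ and $q\in D$, and we return that point. Otherwise put $M=4n/\epsilon$ and consider the radii
$$r^{(j)}=(1+\eta)^j\,\tilde r/M,\qquad 0\le j\le\lceil2\log_{1+\eta}M\rceil .$$

We try budgets $1,2,4,\dots$ in turn. A *probe* runs Algorithm 2 on all $L$ trees and is aborted if its total number of visits exceeds the budget. A radius is *low* if its probe finishes and reports fewer than $k$ distinct points. By monotonicity, the low radii form an initial segment, so binary search finds the first radius that is not low. If its probe finishes, we return the $k$ closest reported points. If it is aborted, we double the budget. If every radius is low, we search exhaustively.

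**Theorem 8.** *Let $0<\epsilon\le1/2$ and $L=\lceil\ln(2k/\epsilon)\rceil$. For every dataset and query $q$, there is an event of probability at least $1-\epsilon$ on which the algorithm returns the exact $k$ nearest neighbours. If the intrinsic dimension at $q$ is at most $d'$, the expected query time conditional on this event is*
$$O\big(2^{0.54d'}\,dkL\log(2n/k)\log\log(4n/\epsilon)\big).$$
*The algorithm is not given $d'$. Its construction time, update time and additional space are $L$ times those of Theorem 7.*

## 4 A Lower Bound

We compare the exponent with what is possible in the list-of-points model of Andoni et al. (2017). A scheme fixes measurable sets $A_i,Q_i\subseteq\mathbb R^d$ and stores the lists $D\cap A_i$. A query $q$ scans every list with $q\in Q_i$, paying $1+|D\cap A_i|$ for each. The sets may depend on the input distribution, but not on the sample.

**Theorem 9.** *Let $k=1$. For every $d$ and all sufficiently large $n$, there is a distribution on inputs $(D,q)$ and an event $G$ of probability at least $0.95$ on which the intrinsic dimension at $q$ is at most $d+1$, such that the following holds. Any list-of-points scheme that stores $2^{o(d)}n$ entries in expectation and finds the nearest neighbour with probability at least $1/2$ has expected cost at least $2^{d/2-o(d)}$ conditional on $G$.*

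This is a barrier for schemes of this form and does not cover arbitrary data structures. In particular, the cells of our own tree depend on the sample.

## 5 Conclusion

We presented a dynamic index for exact $k$-nearest neighbour search that replaces the factor $(n/k)^{1-1/d'}$ of DCI by $2^{0.54d'}$, at the price of logarithmic factors. Its query time is sub-linear in the expansion rate at the query. Whether the exponent $1/2$ can be attained, and whether the constants can be made practical, remain open.

# Supplementary Material

We begin with two analytic lemmas that determine the exponent, and then prove the results of Sections 3.3, 3.4 and 4. Throughout, $a=0.374$. Let $\xi$ be a random variable that equals $1$ with probability $2/3$ and is otherwise drawn from the density $\frac32\sqrt y$ on $(0,1)$. Then $\mathbb E\,\frac12\ln(1/\xi)=\frac19$.

**Lemma 10.** *Let $H(x)=\mathbb E\,\dfrac{2}{2\max(\xi,x)-x}$. For all $0<x\le1$ and $u\ge1$,*
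$$a\big(0.6+0.24(u-x/2)H(x)\big)\ge\tfrac12\ln u+\tfrac19 .$$

*Proof.* Expanding in geometric series gives
$$H(x)=\frac4{3(2-x)}+\frac23\sqrt x+\int_x^1\frac{\sqrt y}{2y-x}\,dy=c_0\sqrt x+J(x),$$
where
$$c_0=\sum_{j\ge1}\frac{2^{-j}}{2j-1}-\frac13>0.289,\qquad J(x)=\frac53+\sum_{j\ge1}\Big(\frac23-\frac1{2j-1}\Big)\Big(\frac x2\Big)^j .$$
The coefficients with $j\ge2$ are positive, so $J$ is convex. Moreover,
$$J(0)=\tfrac53,\qquad J'(0)=-\tfrac16,\qquad J(\tfrac34)=1.6302\ldots,\qquad J'(\tfrac34)=0.1623\ldots$$

Replace $J$ by its tangent at $0$ on $[0,\frac12]$, and by its tangent at $\frac34$ on $[\frac12,1]$. This gives a concave lower bound for $H$ on each interval. Its endpoint values exceed $1.666$ and $1.787$ on the first interval, and $1.793$ and $1.959$ on the second. Hence $H\ge h$, where $h$ linearly interpolates
$$h(0)=1.65,\qquad h(\tfrac12)=1.78,\qquad h(1)=1.95 .$$

Apply $\ln u\le tu-1-\ln t$ with $t=0.48a\,h(x)$. It then suffices to show
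$$\ln h(x)-0.24a\,x\,h(x)\ \ge\ -\ln(0.48a)-1.2a-\tfrac79=0.4908\ldots$$
The left side is concave on each of the two intervals. At $0$, $\frac12$ and $1$, it exceeds $0.500$, $0.496$ and $0.492$ respectively. ∎

**Lemma 11.** *Let $z:[0,T]\to[0,1)$ be a step function, and define*
$$F_\tau(u)=\tfrac12\ln u-\int_0^\tau\phi(u,z(t))\,dt-\int_\tau^T(1-z(t))^2\,dt .$$
*Then either $\int_0^Tz(2-z)\,dt\le a$, or $\sup_{u\ge1}F_\tau(u)\le a$ for some $\tau\in[0,T]$.*

*Proof.* Suppose both alternatives fail. Deleting the intervals where $z=0$ preserves this, so assume $z>0$.

Taking $\lambda_1=\lambda_2=1$ shows that $\phi(u,z)\ge2(u-1)z-1$. Thus for $\tau>0$, the strictly concave function $F_\tau$ has a unique maximizer $u_\tau\in[1,\infty)$. These maximizers are locally bounded in $\tau$, so uniqueness makes them continuous in $\tau$. Since $\frac12\ln u_\tau\ge F_\tau(u)$ for every $u$, we have $u_\tau\to\infty$ as $\tau\to0$, and also $u_*:=u_T>e^{2a}>2$.

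Every $u\ge u_*$ is therefore equal to some $u_\tau$. Writing $\psi(u,z)=\min(\phi(u,z),(1-z)^2)$, we obtain
$$\tfrac12\ln u>a+\int_0^T\psi(u,z(t))\,dt\qquad\text{for all }u\ge u_* .$$
At $u=u_*$, the same inequality holds with $\phi$ in place of $\psi$. Average these inequalities over $u=u_*/\xi$, and put
$$\Phi(z)=\tfrac23\phi(u_*,z)+\mathbb E\big[\psi(u_*/\xi,z)\mathbf 1_{\xi<1}\big].$$
The result is $\frac12\ln u_*+\frac19>a+\int\Phi(z(t))\,dt$. As $\Phi\ge0$ and $\int z(2-z)>a$, some value $z\in(0,1)$ satisfies
$$\tfrac12\ln u_*+\tfrac19>a\Big(1+\frac{\Phi(z)}{z(2-z)}\Big).\tag{3}$$
We show that this contradicts Lemma 10.

For $z\le w\le1$, put $\alpha=1-z$ and $\beta=1-z/w$, so that $0\le\beta\le\alpha<1$. The values $\lambda_1=\frac{1-\alpha\beta}{1-\beta^2}$ and $\lambda_2=\frac{\alpha-\beta}{1-\beta^2}$ lie in $[0,1]$ and give
$$\phi(1/w,z)\ge\frac{(\alpha-\beta)^2}{1-\beta^2}=\frac{(1-w)^2z}{2w-z}.$$
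The right side decreases in $w$ and equals $(1-z)^2$ at $w=z$. Since $\phi$ is non-decreasing in $u$, the right side with $w=\max(1/u,z)$ is a lower bound for $\psi(u,z)$. Furthermore, with $Y=(2-z)/(2w-z)$,
$$1+\frac{(1-w)^2}{(2-z)(2w-z)}=\frac{(1+Y)^2}{4Y}\ge0.6+0.24Y,\tag{4}$$
because the difference in the last step is $(Y-5)^2/(100Y)$.

*Case 1: $x=u_*z\le1$.* For $u=u_*/\xi$ we have $Y=(u_*-x/2)\cdot\frac2{2\max(\xi,x)-x}$. Averaging (4) gives
$$1+\frac{\Phi(z)}{z(2-z)}\ge0.6+0.24(u_*-x/2)H(x),$$
so (3) contradicts Lemma 10.

*Case 2: $z>w$, where now $w=1/u_*<1/2$.* Here $\psi(u_*/\xi,z)=(1-z)^2$. Taking $\lambda_1=1$ and $\lambda_2=1-w$ gives $\phi(u_*,z)\ge(1-w)^2(2z/w-1)$. Bounding $(1-z)^2$ and $z(2-z)$ by their tangents at $w$, we get
$$\Phi(z)\ge(1-w)^2\Big[1+(z-w)\Big(\frac4{3w}-\frac2{3(1-w)}\Big)\Big],$$
$$z(2-z)\le w(2-w)\Big[1+(z-w)\frac{2(1-w)}{w(2-w)}\Big].$$
The first bracket is at least the second, since $(2-3w)(2-w)\ge3(1-w)^2$ for $w\le1/2$. Applying (4) at $z=w$ now gives
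$$1+\frac{\Phi(z)}{z(2-z)}\ge1+\frac{(1-w)^2}{w(2-w)}\ge0.6+0.24(2u_*-1).$$
As $H(1)=2$, inequality (3) contradicts Lemma 10 at $x=1$. ∎

### Proof of Lemma 5

Let $x\in D\cap\mathbb B(q,r)$. Every child on the path of $x$ is open, because $x$ lies in its ball and in no earlier ball of the list. By Lemma 3(a), one step along this path multiplies $e^{-\text{score}}$ by a factor with conditional expectation at most
$$e^{-\omega}+e^{-2/\omega}e^{1/\omega}\le\frac1{1+\omega}+\frac\omega{1+\omega}=1 .$$
So $e^{-\text{score}}$ is a non-negative supermartingale starting at $1$. By the maximal inequality, the score ever falls below $-1$ with probability at most $1/e$. ∎

### Proof of Theorem 6

We write $X\lesssim X'$ if $X\le C(d')^{C}e^{C_0\eta\ln(1/\eta)d'}X'$, where $C$ may depend on our fixed constants but $C_0$ does not. It suffices to show that the expected number of visits is $\lesssim e^{ad'}\kappa\log(2+n/\kappa)$, since $a<0.3742$ and $\eta$ can be taken small.

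**Reduction to active nodes.** We may assume that the root ball meets $\mathbb B(q,r)$. Call a node $v$ *active* if:

- every child on the path from the root to $v$ is open;
- $n_v>\kappa$; and
- $v$ contains a point $y$ with $u_y>2$.

Ancestors of active nodes are active. A highest visited inactive node is either the root or a child of a visited active node. It has at most $\kappa$ points, or it has only points with $u_y\le2$. Such nodes have disjoint point sets, and the dataset has at most $\kappa((1+2\eta)\sqrt2)^{d'}\le\kappa e^{ad'}$ points with $u_y\le2$.

By Lemma 2, the number of visits is therefore $O(\kappa e^{ad'})$ plus $O(\kappa)$ per visited active node. Paths to visited nodes have weight at least $1/m$. So it remains to prove that the paths from the root to active nodes have expected total weight $\lesssim e^{ad'}\log(2+n/\kappa)$.

The ball of an active node meets $\mathbb B(q,r)$, so its points lie within distance $2\rho+r$ of $q$. It follows that
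$$\rho>r/5,\qquad \kappa<n_v\le\kappa(1+2/\theta)^{d'}.\tag{5}$$

We use two elementary tools. First, for $0<t\le1$ and $\Gamma>0$, comparison with an integral gives
$$\sum_{j\ge0}\min(t,e^{-j/\Gamma})\le t\big(1+\Gamma\ln(e/t)\big).\tag{6}$$

Second, consider paths of a fixed length from a given node. Suppose $\beta_v$ is determined by the randomness at depths above $v$ and bounds the conditional expected total weight of the permitted edges out of $v$. Induction on the length gives
$$\mathbb E\sum_{\text{paths}}\frac{\text{weight}}{\prod_v\beta_v}\le1 .$$
Any uniform bound on $\prod_v\beta_v$ along these paths therefore bounds their expected total weight. We call this the *product bound*.

Along a path, $\theta$ does not decrease. We divide paths of active nodes into three stages, using a constant $\theta_0<\eta^2$ chosen below.

**Stage 1: $\theta<\theta_0$.** Put $\chi_v=\min(\theta_0,(\kappa/n_v)^{1/d'})$. By (5), $\theta\le3\chi_v$. Let $S$ count the balls in the list of $v$ that have radius greater than $r/\theta_0$ and meet $\mathbb B(q,r)$ without containing it.

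If a ball's radius is drawn from an interval of length $l$, it is counted with probability at most $4r/l$, allowing for acceptance. For balls other than the zoom ball, this is $O(\theta)$.

If the zoom ball can be counted, then $r/s\le2\theta_0$ and the ball lies inside $\mathbb B(q,5s)$. It contains at least $n_v/2$ current points, so $n_v/2\le\kappa(5s/r)^{d'}$. Thus $r/s\le10\chi_v$, and altogether $\mathbb ES=O(\chi_v)$.

List the open children that remain in Stage 1, treating the cones as a single final item. Every item except the last is counted by $S$. Let $X\ge1$ be the total weight of the cone edges. If $b=0$, the cones are not open and we take $X=1$. The edges to the listed children have total weight at most
$$m^\theta(1+S)+(X-1).$$
By Lemma 3(b), the expectation of this is at most $1+C_1\sqrt{\chi_v}$, with $C_1$ independent of $\theta_0$.

By Lemma 2, the node $j$ levels above an active node has more than $\kappa(5/4)^{\lfloor j/K\rfloor}$ points. So (6) gives $\sum_v\sqrt{\chi_v}=O(d'\sqrt{\theta_0}\ln(1/\theta_0))$ along any path in this stage. Choose $\theta_0$ so small that $C_1$ times this sum is at most $\eta d'$.

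The product bound now gives expected total weight at most $e^{\eta d'}$ at each depth. Active nodes occur at $O(\log(2+n/\kappa))$ depths. Hence Stage 1 has expected total weight $\lesssim\log(2+n/\kappa)$.

**Stage 2: $\theta_0\le\theta<\eta^2$.** By (5) and Lemma 2, a path of active nodes with $\theta\ge\theta_0$ has $O(1)$ ball edges and $O(d')$ cone edges. The number of possible patterns of ball and cone edges is thus polynomial in $d'$.

Fix a starting node and a pattern within Stage 2. Take $\beta_v=O(1)$ for a ball edge and $\beta_v=m^{6\sqrt\theta}$ for a cone edge. The $j$th cone edge from the end leaves a node with at least $\kappa m^{j/2}$ points. At that node, (5) gives
$$\sqrt\theta\le2\min\big(\eta,m^{-j/(4d')}\big).$$
By (6), $\prod_v\beta_v=O(e^{48\eta\ln(e/\eta)d'})$. So the paths within Stage 2 from any starting node have expected total weight $\lesssim1$.

**Stage 3: $\theta\ge\eta^2$.** Fix an active starting node $v_0$. Any node in this stage with an active cone child has $b>0$ and $z<1$. Indeed, if $b=0$ and the cones are open, then $r>(1-2\sigma)\rho$, so every point of the node has $u_y=1$. If $b>0$, apply (2) to a point of the child with $u_y>2$.

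The *type* of a path records its pattern and the value $\bar z$ at each cone edge. A cone edge does not change the ball, so $\bar z$ changes only at the $O(1)$ ball edges. The number of types is therefore polynomial in $d'$.

Fix a type with cone labels $z_1,\dots,z_h$. Let $W$ be the total weight of paths of this type from $v_0$ to active nodes. By (5) and Lemma 2, we may assume $h\ln m\le2d'\ln(3/\eta^2)$, so $m^{\eta h}\lesssim1$. Lemma 3(c) and the product bound give
$$\mathbb EW\lesssim m^{\sum_iz_i(2-z_i)}.\tag{7}$$

For a second bound, fix $0\le j\le h$ and cut each path just after its $j$th cone edge, or at $v_0$ if $j=0$. Let $\mathcal V$ be the set of active nodes reached by prefixes of the required type, and let $W_v$ be the weight of the prefix ending at $v$.

A node $v\in\mathcal V$ can have an active continuation of the required type only if $n_v\ge\kappa m^{(1-5\eta)(h-j)}$. Its continuations have conditional expected total weight $\lesssim m^{\sum_{i>j}z_i(2-z_i)}$. Since $1-z(2-z)=(1-z)^2$,
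$$\mathbb EW\lesssim\frac1\kappa\,m^{-\sum_{i>j}(1-z_i)^2}\;\mathbb E\sum_{v\in\mathcal V}W_vn_v .$$
We evaluate the last sum point by point. Applying Lemma 3(d) along the path of each point $y$ of $v_0$ gives
$$\mathbb E\sum_{v\in\mathcal V}W_vn_v\lesssim\sum_ym^{-\sum_{i\le j}\phi(u_y,z_i)}.$$

Put $\kappa'=(1+2\eta)^{d'}\kappa$. By the growth condition, the $l$th closest of these points has $u_y^{d'/2}\ge\max(1,l/\kappa')$. There are at most $\kappa(3/\eta^2)^{d'}$ of them, so a harmonic sum gives $\sum_yu_y^{-d'/2}\lesssim\kappa$. Combining these estimates,
$$\mathbb EW\lesssim\sup_{u\ge1}\;u^{d'/2}\,m^{-\sum_{i\le j}\phi(u,z_i)-\sum_{i>j}(1-z_i)^2}.\tag{8}$$

Let $\ell=(\ln m)/d'$, and let $z(t)=z_i$ on the $i$th interval of length $\ell$. In the notation of Lemma 11, the right side of (7) is $\exp(d'\int z(2-z))$, and that of (8) is $\exp(d'\sup_uF_{j\ell}(u))$. Rounding $\tau$ up to a multiple of $\ell$ increases $F_\tau$ by at most $\ell$, which costs a factor of at most $m$. Lemma 11 therefore yields $\mathbb EW\lesssim e^{ad'}$. The same bound holds after summing over types.

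**Combining the stages.** A path from the root to an active node consists of at most one segment from each stage, joined by single edges. Each node has $O(1)$ edges, each of weight $O(1)$. The bounds for Stages 2 and 3 hold conditionally on the randomness above their starting nodes. Multiplying the three bounds gives expected total weight $\lesssim e^{ad'}\log(2+n/\kappa)$, as required. ∎

### Proof of Theorem 7

With linear-time selection, step 2 and each attempt of Algorithm 1 take $O(dN)$ time. Lemmas 1 and 2 then give expected time $O(d(N+1)\log(N+2))$ for building a subtree on $N$ points.

A node built with $N$ points triggers a rebuild only after more than $N/m$ updates have passed through it. Charging each of these updates $O(d\log n)$ pays for the rebuild. Each update passes through $O(\log n)$ nodes, which gives the update bound.

There are $O(n)$ nodes, each storing $O(1)$ pointers and numbers. Polynomially many splits are drawn between root rebuilds, and each needs more than $i$ attempts with probability at most $2^{-i}$. So each of the $O(\log n)$ Gaussian lists has expected length $O(\log n)$. Finally, at most $N/m\le2n/m$ deleted points are retained, where $N$ is the size of the root when it was last built. ∎

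### Proof of Theorem 8

The case $r_k=0$ is handled by the simple index, so assume $r_k>0$. For $x\ne q$, the ratio $|\langle g,x-q\rangle|/\|x-q\|$ lies outside $[1/M,M]$ with probability at most $2/M$. With probability at least $1-\epsilon/2$, this happens for no data point, and then $\tilde r/M\le r_k\le M\tilde r$.

Condition on such a $g$. The least grid radius $r^*\ge r_k$ satisfies $r^*\le(1+\eta)r_k$, and it is independent of the trees. Fix a set of $k$ nearest neighbours. By Lemma 5, unbudgeted searches of the $L$ trees at radius $r^*$ report all of them, except with probability at most $ke^{-L}\le\epsilon/2$. The event in the theorem is that both of these steps succeed.

On this event, an answer can only be returned at a radius of at least $r^*$, since smaller grid radii enclose fewer than $k$ points. By monotonicity, that answer is correct.

Let $X$ be the total number of visits at radius $r^*$. Once the budget is at least $X$, all smaller radii are low and the probe at $r^*$ finishes, so the algorithm stops. Summing over the budgets, the running time is
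$$O\big(d+k+\log n+dX\log\log(4n/\epsilon)\big).$$
The query has growth $(2k(1+\eta)^{d'},d')$ from radius $r^*$. Since $0.3742+\eta<0.54\ln2$, Theorem 6 gives $\mathbb EX=O(2^{0.54d'}kL\log(2n/k))$. Conditioning on success at most doubles this expectation. ∎

### Proof of Theorem 9

We write $|\cdot|$ for the volume of a region. Let $x_1,\dots,x_n$ be independent and uniform in a cube $\Omega$ of volume $n$. Let $r$ be the radius of a ball of volume $V=1/(20(d+1))$, and let $q$ be uniform in $\mathbb B(x_1,r)$. Define
$$w(x)=\min\big(1,(r/\|x-q\|)^{d+1}\big),\qquad G=\Big\{\sum_{j\ge2}w(x_j)<1\Big\}.$$
Since $\int w=(d+1)V=1/20$, we have $\Pr(G\mid q)\ge0.95$. On $G$, the nearest neighbour is $x_1$, and $N_q(tr_1)\le1+t^{d+1}$ for all $t\ge1$. This proves the claim about the intrinsic dimension.

Let $\Omega'$ consist of the points of $\Omega$ at distance at least $r$ from its boundary. On $\Omega'$, the query has density $1/n$. Take $n$ large enough that $\Pr(q\in\Omega')\ge0.9$. Replace $A_i$ by $A_i\cap\Omega$ and $Q_i$ by $Q_i\cap\Omega'$. This does not increase the cost, and the scheme still finds $x_1$ with probability at least $1/4$. The space bound says that $\sum_i|A_i|\le Un$, with $1\le U=2^{o(d)}$.

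The set $\{w>1/2\}$ has volume at most $2V\le1$. For each $j\ge2$, the sum of $w(x_l)$ over $l\ne1,j$ is below $1/2$ with probability at least $0.9$. Hence
$$\mathbb E\big[\mathbf 1_G(1+|D\cap A_i|)\mid q\big]\ge0.9\big(1+\tfrac12\max(|A_i|-1,0)\big)\ge0.9\sqrt{|A_i|}.$$
So the expected cost conditional on $G$ is at least $0.9T$, where $T=\frac1n\sum_i|Q_i|\sqrt{|A_i|}$.

We now use the sharp Young inequality (Beckner, 1975), in the manner of Lieb's (1978) proof of the entropy power inequality. For non-negative functions on $\mathbb R^d$ and exponents $t_1,t_2,t_3>1$ with $\sum_j1/t_j=2$, it states that
$$\int(f_1*f_2)f_3\le\prod_{j=1}^3C_{t_j}^d\|f_j\|_{t_j},\qquad C_t^2=t^{1/t}(1-1/t)^{1-1/t}.$$
Take $1/t_1=1/t_2=1-\lambda$ and $1/t_3=2\lambda$, where $0<\lambda<1/4$. Then $C_{t_1}C_{t_2}C_{t_3}=2^{-\lambda}e^{O(\lambda^2)}$.

Let $f$ be the uniform density on $\mathbb B(0,r)$, so that $\|f\|_{t_2}=V^{-\lambda}$. A union bound, Young's inequality and Hölder's inequality give
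$$\begin{aligned}
\frac14&\le\frac1n\sum_i\int(\mathbf 1_{A_i}*f)\,\mathbf 1_{Q_i}\\
&\le2^{-\lambda d}e^{O(\lambda^2d)}V^{-\lambda}\cdot\frac1n\sum_i|A_i|^{1-2\lambda}\big(|Q_i|\sqrt{|A_i|}\big)^{2\lambda}\\
&\le2^{-\lambda d}e^{O(\lambda^2d)}V^{-\lambda}\,U\,T^{2\lambda}.
\end{aligned}$$
Thus $T\ge2^{d/2}e^{-O(\lambda d)}\sqrt V\,(4U)^{-1/(2\lambda)}$. Choosing $\lambda=\sqrt{\ln(4U)/d}=o(1)$ gives $T\ge2^{d/2-o(d)}$. ∎
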